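# A short proof of the singular perturbation theorem for optimal control on a periodic chessboard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Forcadel and Rao on singularly perturbed Mayer problems whose fast dynamics jump across the lines of a chessboard. The data are Lipschitz and periodic in the fast variable, the velocity sets are convex, the slow velocity is bounded, and the fast variable is controllable. We solve the cell problem for the essential Hamiltonian by approximating the Filippov Hamiltonian from above by continuous ones. Convergence then follows by aiming one trajectory at another. No comparison or stability theorem for discontinuous Hamiltonians is invoked. The argument also gives a uniform error of order $\varepsilon^{1/3}$ outside a terminal layer of width $O(\varepsilon)$, and up to the final time if the final cost does not depend on the fast variable.

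**Key words.** singular perturbations, multi-domains, essential Hamiltonian, cell problem, differential inclusions

**AMS subject classifications.** 49L25, 93C70, 34A60

## 1 Introduction

We study a control system with a slow state $X\in\mathbb R^d$ and a fast state $Y\in\mathbb R^2$,
$$\dot X=f(X,Y,\alpha),\qquad \varepsilon\dot Y=g_i(X,Y,\alpha)\quad\text{while }Y\in\Omega_i,$$
where $\Omega_1$ and $\Omega_2$ are the two colours of a chessboard. The question is to identify the limit of the value of a Mayer problem as $\varepsilon\to0$. For continuous dynamics, see Gaitsgory [13] and Alvarez and Bardi [1].

Forcadel and Rao [12] treated the chessboard using the essential Hamiltonian of [6, 17]. They solve a discounted discontinuous equation, prove comparison and stability for it, and apply the perturbed test function method [11]. Their comparison proof approximates trajectories that may cross the interfaces infinitely often, with an induction over the strata. They also rely on the characterization of the value function in [17]. Barles, Briani, Chasseigne and Tchou [4] treat homogenization with $W^{2,\infty}$ interfaces in any dimension, and Barles and Chasseigne [5] treat it in a stratified framework. These proofs, too, rest on a comparison theory for discontinuous equations.

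The proof below needs none of this theory. We construct one function that is both a supersolution of the cell problem for the Filippov Hamiltonian and a uniform limit of *smooth* approximate subsolutions. The smooth functions control every trajectory by the chain rule, however often it crosses an interface. The supersolution supplies one good trajectory. These two facts give convergence with no reference to the geometry. The geometry is used only to identify the essential cell problem, through two lemmas on directional derivatives.

The individual devices have precedents. Enlarging upper semicontinuous dynamics and then smoothing is used for Lyapunov functions in [8], and continuous approximations of two-domain problems appear in [3]. Formula (1.4) is the analogue of the inf-sup formula of [10]. The alternative used in Lemma 3.2 and the correction of velocities in Lemma 3.3 adapt ideas of [3, 17], and penalization by the distance to a stratum is used in [12]. The aiming rule is that of Krasovskii and Subbotin [15]. The exponent $1/3$, which we do not claim to be optimal, is known in averaging [14] and in homogenization with continuous data [7].

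### 1.1 Setting of the problem

Let $\Omega_1$ (resp. $\Omega_2$) be the union of the squares $(k,k+1)\times(m,m+1)$, $k,m\in\mathbb Z$, with $k+m$ even (resp. odd). Let $\Gamma=\overline\Omega_1\cap\overline\Omega_2$ be the grid. *Periodic* means $2\mathbb Z^2$-periodic in $y$.

Fix $T>0$, a compact control set $A$, and a bounded Lipschitz cost $\varphi:\mathbb R^d\times\mathbb R^2\to\mathbb R$. Put
$$\Phi_i(x,y)=\{(f(x,y,a),g_i(x,y,a)):a\in A\}.$$
We make the following assumptions.

**(H1)** $f$ is continuous, $L$-Lipschitz in $x$ and in $y$, and $|f|\le M$.

**(H2)** Each $g_i$ is continuous, periodic, and $L$-Lipschitz in $x$ and in $y$. For some $r_0>0$, every set $g_i(x,y,A)$ contains $\overline B(0,r_0)$.

**(H3)** $f$ and $\varphi$ are periodic, and the sets $\Phi_i(x,y)$ are convex.

Assumption (H3) is in force in [12], although it is not among the numbered hypotheses there. Convexity is asserted in its Section 1.1, periodicity of $f$ is used in its Section 3.2, and periodicity of $\varphi$ in its Section 5. The Appendix shows that the results fail if any one of these three conditions is dropped.

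The Filippov dynamics are $\Phi=\Phi_i$ for $y\in\Omega_i$ and $\Phi=\operatorname{co}(\Phi_1\cup\Phi_2)$ for $y\in\Gamma$. This multifunction is upper semicontinuous, with nonempty convex compact values and linear growth. The value function is
$$v^\varepsilon(t,x,y)=\inf\varphi\big(X(T-t),Y(T-t)\big),$$
where the infimum is over the absolutely continuous solutions of
$$(\dot X,\varepsilon\dot Y)\in\Phi(X,Y),\qquad (X,Y)(0)=(x,y).\tag{1.1}$$
The Filippov Hamiltonian is
$$H(x,y,P,\xi)=\max_{(p,q)\in\Phi(x,y)}\{-p\cdot P-q\cdot\xi\}.\tag{1.2}$$
The essential Hamiltonian $H^E$ and its viscosity solutions are recalled in Section 2. We set
$$K=2M/r_0,\qquad \Lambda=L(1+K),\qquad \underline\varphi(x)=\min_y\varphi(x,y).$$

### 1.2 Main results

**Theorem 1.1** (Effective Hamiltonian). *Assume (H1)–(H3). For each $x,P\in\mathbb R^d$ there is exactly one constant $\lambda=\overline H(x,P)$ for which*
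$$H^E(x,y,P,Dw(y))=\lambda\tag{1.3}$$
*has a periodic viscosity solution. It is given by*
$$\overline H(x,P)=\inf_{\psi\in C^1\text{ periodic}}\ \sup_y H(x,y,P,D\psi(y)),\tag{1.4}$$
*and it satisfies*
$$|\overline H(x,P)-\overline H(x',P')|\le\Lambda|P||x-x'|+M|P-P'|.\tag{1.5}$$

**Theorem 1.2** (Convergence). *Assume (H1)–(H3). The problem*
$$-\partial_tv+\overline H(x,D_xv)=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad v(T,\cdot)=\underline\varphi,\tag{1.6}$$
*has a unique bounded continuous viscosity solution $v$. There is $C=C(T,L,M,r_0,\operatorname{Lip}\varphi)$ such that, for $0<\varepsilon\le1$ and all $(x,y)$,*
$$|v^\varepsilon(t,x,y)-v(t,x)|\le C\varepsilon^{1/3}\qquad\text{if }0\le t\le T-2\varepsilon/r_0.$$
*In particular, $v^\varepsilon\to v$ uniformly on $[0,T-\delta]\times\mathbb R^d\times\mathbb R^2$ for every $\delta>0$. If $\varphi$ does not depend on $y$, the estimate holds for all $t\in[0,T]$.*

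These are Theorems 1.2 and 1.3 of [12], with the formula (1.4) and the rate added, and with two necessary corrections. First, [12] states uniform convergence up to $t=T$. Since $v^\varepsilon(T,x,y)=\varphi(x,y)$, this is possible only if $\varphi$ does not depend on $y$. Second, the Lipschitz continuity of $\overline H$ must be read as in (1.5). Because $\overline H$ is positively homogeneous in $P$, the factor $|P|$ cannot be removed unless $\overline H$ is independent of $x$.

Section 2 contains the definitions and three classical results. Section 3 solves the cell problem, Section 4 studies $\overline H$, and Section 5 proves convergence.

## 2 Preliminary results

The *strata* are the open squares, the open edges and the vertices of the chessboard. For a stratum $\mathcal M$, put $\Phi_{\mathcal M}=\Phi_i$ if $\mathcal M\subset\Omega_i$, and $\Phi_{\mathcal M}=\operatorname{co}(\Phi_1\cup\Phi_2)$ if $\mathcal M\subset\Gamma$. Then $\Phi_{\mathcal M}(x,y)\subset\Phi(x,y)$ for $y\in\overline{\mathcal M}$. Also, $\Phi_{\mathcal M}$ is Lipschitz in $y$: for each $(p,q)\in\Phi_{\mathcal M}(x,y)$ there is $(p',q')\in\Phi_{\mathcal M}(x,y')$ with $|p-p'|,|q-q'|\le L|y-y'|$.

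Since $\overline{\mathcal M}$ is a convex polyhedron, its tangent cone at $y\in\overline{\mathcal M}$ is the closed cone
$$\mathcal T_{\overline{\mathcal M}}(y)=\{q: y+sq\in\overline{\mathcal M}\text{ for all small }s>0\}.$$
For a function $u$ on $\mathbb R^2$ we write
$$du(y;q)=\liminf_{s\downarrow0}\frac{u(y+sq)-u(y)}s.$$
The next two definitions are Definitions 2.1 and 2.6 of [12] in this notation.

**Definition 2.1** (Essential Hamiltonian). Set
$$\Phi^E(x,y)=\bigcup_{\mathcal M:\,y\in\overline{\mathcal M}}\{(p,q)\in\Phi_{\mathcal M}(x,y):q\in\mathcal T_{\overline{\mathcal M}}(y)\},$$
and define $H^E$ by (1.2) with $\Phi^E$ in place of $\Phi$.

**Definition 2.2** (Viscosity solution). A bounded Lipschitz function $u$ is a solution of (1.3) if it has both of the following properties.

(i) *Supersolution.* If $\phi\in C^1(\mathbb R^2)$ and $u-\phi$ has a local minimum at $y$, then $H^E(x,y,P,D\phi(y))\ge\lambda$.

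(ii) *Subsolution.* Let $\phi$ be continuous, and $C^1$ on each closed stratum containing $y$. If $u-\phi$ has a local maximum at $y$, then $-p\cdot P-d\phi(y;q)\le\lambda$ for all $(p,q)\in\Phi^E(x,y)$.

Define $H_i$ by (1.2) with $\Phi_i$ in place of $\Phi$. Then
$$H^E\le H=\max\{H_i:y\in\overline\Omega_i\}.$$
By (H1) and (H2), the following bounds hold for $H_1$ and $H_2$, and hence for $H$:
$$H(x,y,P,\xi)\ge r_0|\xi|-M|P|,\qquad |H(x,y,P,0)|\le M|P|,\tag{2.1}$$
$$|H(x,y,P,\xi)-H(x',y,P,\xi)|\le\Lambda|P||x-x'|\quad\text{if }|\xi|\le K|P|.\tag{2.2}$$

We use three textbook results, none of which concerns multi-domains.

**Theorem 2.3** (Continuous cell problem; [16], [11], [18, Chapter 4]). *Let $G(y,\xi)$ be locally Lipschitz, periodic in $y$, convex in $\xi$, and coercive in $\xi$ uniformly in $y$. Then, for some constant $\lambda$, the equation $G(y,Dw)=\lambda$ has a periodic Lipschitz viscosity solution in the usual sense.*

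**Theorem 2.4** (Weak decrease; [9, Chapter 4, Sections 5–6]). *Let $\Psi:\mathbb R^n\rightsquigarrow\mathbb R^n$ be upper semicontinuous, with nonempty convex compact values and linear growth. Let $U$ be continuous and $c$ Lipschitz on $\mathbb R^n$. Suppose that*
$$\min_{\zeta\in\Psi(z)}\zeta\cdot D\phi(z)\le c(z)$$
*whenever $\phi\in C^1$ and $U-\phi$ has a local minimum at $z$. Then from every initial point there is a solution of $\dot z\in\Psi(z)$ such that*
$$U(z(s))\le U(z(0))+\int_0^sc(z(r))\,dr\qquad\text{for all }s\ge0.$$

The usual statement has $c=0$. The form above follows by applying it to the function $U(z)-r$ and the dynamics $\Psi(z)\times\{c(z)\}$. The case $U=c=0$ gives global existence, so we regard all trajectories as defined on $[0,\infty)$.

**Theorem 2.5** (Lipschitz Mayer problem; [9, Chapter 4, Section 7], see also [2, Chapter III]). *Let $F:\mathbb R^d\rightsquigarrow\mathbb R^d$ be bounded and Lipschitz, with nonempty convex compact values. Let $\varphi_0$ be bounded and Lipschitz. Then*
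$$v(t,x)=\inf\{\varphi_0(Z(T-t)):\dot Z\in F(Z),\ Z(0)=x\}$$
*is the unique bounded continuous viscosity solution of $-\partial_tv+\max_{p\in F(x)}\{-p\cdot D_xv\}=0$ with $v(T,\cdot)=\varphi_0$.*

## 3 The cell problem

In this section $x$ and $P$ are fixed, and we omit them from the arguments of the dynamics and the Hamiltonians.

### 3.1 Approximating problem

**Lemma 3.1** (Correctors). *There exist $\lambda$ with $|\lambda|\le M|P|$, numbers $\delta_n\to0$, and smooth periodic functions $\psi_n$ converging uniformly to a function $w$, such that:*

(i) *$|D\psi_n(y)|\le K|P|$ and $H(y,D\psi_n(y))\le\lambda+\delta_n$ for every $y$;*

(ii) *$H(y,D\phi(y))\ge\lambda$ whenever $\phi\in C^1$ and $w-\phi$ has a local minimum at $y$.*

*Proof.* Set
$$G_n(y,\xi)=\max_{i=1,2}\big\{H_i(y,\xi)-n\operatorname{dist}(y,\Omega_i)\big\}\ \ge\ H(y,\xi).$$
This Hamiltonian is locally Lipschitz, periodic and convex in $\xi$, and it satisfies (2.1). Theorem 2.3 gives a periodic Lipschitz solution of $G_n(y,Dw_n)=\lambda_n$, which we normalize by $w_n(0)=0$.

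Testing with constants at the extrema of $w_n$ gives $|\lambda_n|\le M|P|$. The equation holds almost everywhere, so (2.1) gives $|Dw_n|\le K|P|$. Along a subsequence, $\lambda_n\to\lambda$ and $w_n\to w$ uniformly.

Let $\psi_n=\rho_n*w_n$, where $\rho_n$ is a mollifier of radius at most $1/n$. If the radius is small enough, Jensen's inequality and the uniform continuity of $G_n$ on $\{|\xi|\le K|P|\}$ give
$$G_n(y,D\psi_n(y))\le\int\rho_n(z)\,G_n\big(y,Dw_n(y-z)\big)\,dz\le\lambda_n+\frac1n.$$
This proves (i).

For (ii), we may assume that the minimum is strict. Then $w_n-\phi$ has local minima $y_n\to y$. For some $i$ and infinitely many $n$,
$$H_i(y_n,D\phi(y_n))\ge\lambda_n+n\operatorname{dist}(y_n,\Omega_i).$$
The left side is bounded. Hence $y\in\overline\Omega_i$, and $H(y,D\phi(y))\ge H_i(y,D\phi(y))\ge\lambda$. ∎

### 3.2 Proof of Theorem 1.1

We keep $\lambda$ and $w$ from Lemma 3.1. The first step is a pointwise form of the cell problem.

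**Lemma 3.2.** *For every $y$,*
$$\min_{(p,q)\in\Phi^E(y)}\{p\cdot P+dw(y;q)\}=-\lambda.$$

*Proof.* Let $y\in\overline{\mathcal M}$, $(p,q)\in\Phi_{\mathcal M}(y)$ and $q\in\mathcal T_{\overline{\mathcal M}}(y)$. For small $s>0$, the point $(p,q)$ lies within $O(s)$ of $\Phi_{\mathcal M}(y+sq)\subset\Phi(y+sq)$. By Lemma 3.1(i),
$$p\cdot P+q\cdot D\psi_n(y+sq)\ge-\lambda-\delta_n-Cs,$$
with $C$ independent of $n$. Integrating in $s$ and letting $n\to\infty$, we get $p\cdot P+dw(y;q)\ge-\lambda$.

It remains to find an essential velocity giving equality. By Lemma 3.1(ii), Theorem 2.4 applies with $\Psi(x',y')=\Phi(y')$, $U(x',y')=P\cdot x'+w(y')$ and $c=-\lambda$. It gives a solution of $(\dot X,\dot Y)\in\Phi(Y)$, starting at $(0,y)$, with
$$P\cdot X(s)+w(Y(s))-w(y)\le-\lambda s.\tag{3.1}$$
We choose a stratum $\mathcal M$ and times $s_k\downarrow0$ with $Y(s_k)\in\mathcal M$, as follows.

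*Case 1: $Y$ meets $\Gamma$ at arbitrarily small positive times.* Only finitely many strata lie near $y$, so we can take $\mathcal M\subset\Gamma$. Then $\Phi_{\mathcal M}(y)=\Phi(y)$.

*Case 2: it does not.* Then $Y(s)$ stays in one square $\mathcal M$ for all small $s>0$, and there $\Phi(Y(s))=\Phi_{\mathcal M}(Y(s))$.

In both cases $y\in\overline{\mathcal M}$, and the velocities on $(0,s_k)$ lie within $o(1)$ of $\Phi_{\mathcal M}(y)$. This follows from the upper semicontinuity of $\Phi$ in Case 1, and from the continuity of $\Phi_{\mathcal M}$ in Case 2. Since $\Phi_{\mathcal M}(y)$ is convex and compact, the averages $(X(s_k),Y(s_k)-y)/s_k$ converge along a subsequence to some $(p,q)\in\Phi_{\mathcal M}(y)$.

As $Y(s_k)\in\mathcal M$, we have $q\in\mathcal T_{\overline{\mathcal M}}(y)$, so $(p,q)\in\Phi^E(y)$. As $w$ is Lipschitz, $w(y+s_kq)=w(Y(s_k))+o(s_k)$. Thus (3.1) gives $p\cdot P+dw(y;q)\le-\lambda$. ∎

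The next lemma is needed only for the uniqueness of the constant.

**Lemma 3.3.** *Let $u$ be a subsolution of $H^E(y,Du)=\mu$. Then $p\cdot P+du(y;q)\ge-\mu$ for every $y$ and every $(p,q)\in\Phi^E(y)$.*

*Proof.* Choose $\mathcal M$ with $y\in\overline{\mathcal M}$, $(p,q)\in\Phi_{\mathcal M}(y)$ and $q\in\mathcal T_{\overline{\mathcal M}}(y)$. For small $s>0$, the points $y+sq$ lie in a single stratum $\mathcal N\subset\overline{\mathcal M}$. Either $\mathcal N=\mathcal M$ or $\mathcal N\subset\Gamma$, so $(p,q)\in\Phi_{\mathcal N}(y)$. Moreover, $q$ belongs to the linear space $V$ parallel to $\mathcal N$.

Let $z\in\mathcal N$ be a point where $u|_{\mathcal N}$ is differentiable, with gradient $\xi\in V$. If $\mathcal N$ is a vertex, this means $z=y$ and $\xi=0$. Choose a $C^1$ function $\chi$ on $z+V$ that touches $u|_{\mathcal N}$ from above at $z$. Let $\pi$ be the orthogonal projection onto $z+V$, and set
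$$\phi(y')=\chi(\pi y')+\operatorname{Lip}(u)\,\|y'-\pi y'\|_{\ell^1}.$$
The last term is affine on every closed stratum, and $u-\phi$ has a local maximum at $z$. By Definition 2.2(ii),
$$p'\cdot P+q'\cdot\xi\ge-\mu\qquad\text{for all }(p',q')\in\Phi_{\mathcal N}(z)\text{ with }q'\in V.\tag{3.2}$$

We claim that, with $C$ independent of $z$,
$$p\cdot P+q\cdot\xi\ge-\mu-C|z-y|.\tag{3.3}$$
Put $r=L|z-y|$ and take $(p_1,q_1)\in\Phi_{\mathcal N}(z)$ with $|p_1-p|,|q_1-q|\le r$. If $r=0$, the claim is (3.2). Otherwise, (H2) provides $(p_2,q_2)\in\Phi_{\mathcal N}(z)$ with $q_2=r_0(q-q_1)/r$. By convexity, $\Phi_{\mathcal N}(z)$ contains
$$\frac{r_0(p_1,q_1)+r(p_2,q_2)}{r_0+r}=\frac{(r_0p_1+rp_2,\ r_0q)}{r_0+r}.$$
The second component lies in $V$. So (3.2) gives $p_1\cdot P+q\cdot\xi\ge-\mu-\frac r{r_0}(\mu+p_2\cdot P)$, and (3.3) follows.

By Rademacher's theorem, (3.3) holds at almost every point $z$ of $\mathcal N$. If $q=0$, let $z\to y$. If $q\ne0$, integrate (3.3) along almost every line of $\mathcal N$ parallel to $q$, and use the continuity of $u$. This gives $u(y+sq)-u(y)\ge-s(\mu+p\cdot P)-C's^2$ for small $s>0$. ∎

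*Proof of Theorem 1.1.*

**Step 1: Existence.** If $w-\phi$ has a local maximum at $y$, then $d\phi(y;\cdot)\ge dw(y;\cdot)$. At a local minimum the inequality is reversed. Lemma 3.2 therefore gives both parts of Definition 2.2.

**Step 2: Uniqueness of the constant.** Let $u$ be a periodic solution of $H^E(y,Du)=\mu$. At a minimum point $y_n$ of $u-\psi_n$,
$$\mu\le H^E(y_n,D\psi_n(y_n))\le H(y_n,D\psi_n(y_n))\le\lambda+\delta_n.$$
Hence $\mu\le\lambda$. At a maximum point $y$ of $u-w$, take a minimizer $(p,q)$ in Lemma 3.2. By Lemma 3.3,
$$-\mu\le p\cdot P+du(y;q)\le p\cdot P+dw(y;q)=-\lambda.$$
Hence $\mu=\lambda$.

**Step 3: The formula.** Let $\psi$ be periodic and $C^1$. Lemma 3.1(ii), applied at a minimum point of $w-\psi$, gives $\sup_yH(y,D\psi(y))\ge\lambda$. Together with Lemma 3.1(i), this proves (1.4). Estimate (1.5) is part of the next proposition. ∎

## 4 Properties of the effective Hamiltonian

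**Proposition 4.1.** *Estimate (1.5) holds. Moreover, there is a $\Lambda$-Lipschitz multifunction $F$, with nonempty convex compact values in $\overline B(0,M)$, such that*
$$\overline H(x,P)=\max_{p\in F(x)}\{-p\cdot P\}.$$

*Proof.* The Hamiltonian $H$ is sublinear in $(P,\xi)$. Adding and scaling the functions $\psi$ in (1.4) shows that $\overline H(x,\cdot)$ is sublinear. Also, $|\overline H(x,P)|\le M|P|$ by Lemma 3.1. So $\overline H(x,\cdot)$ is the support function of a nonempty convex compact set $-F(x)\subset\overline B(0,M)$. In particular it is $M$-Lipschitz.

Insert the functions $\psi_n$ associated with $(x,P)$ into formula (1.4) for $(x',P)$. By (2.2),
$$\overline H(x',P)\le\overline H(x,P)+\Lambda|P||x-x'|.$$
Exchanging $x$ and $x'$ gives (1.5). Finally, the Hausdorff distance between two convex compact sets equals the uniform distance between their support functions on the unit sphere. Hence $F$ is $\Lambda$-Lipschitz. ∎

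By Theorem 2.5, problem (1.6) has a unique bounded continuous viscosity solution. It is $v(t,x)=\inf\underline\varphi(Z(T-t))$, where the infimum is over the solutions of
$$\dot Z\in F(Z),\qquad Z(0)=x.\tag{4.1}$$

## 5 Proof of Theorem 1.2

Let $0<\varepsilon\le1$. Below, $C$ denotes constants depending only on $T,L,M,r_0$ and $\operatorname{Lip}\varphi$. Put
$$h=\varepsilon^{2/3},\qquad \eta=2K\varepsilon+\Lambda Mh^2\le C\varepsilon.$$

**Step 1: One time step.** Fix $x$, $y$ and $P$. We claim that
$$P\cdot(X(h)-x)\ge-h\overline H(x,P)-\eta|P|\quad\text{for every solution of (1.1)},\tag{5.1}$$
$$P\cdot(X(h)-x)\le-h\overline H(x,P)+\eta|P|\quad\text{for some solution of (1.1)}.\tag{5.2}$$
Take $\psi_n$ and $w$ from Lemma 3.1 for $(x,P)$. They are periodic and $K|P|$-Lipschitz, so their oscillation is at most $2K|P|$. Note also that $|X(s)-x|\le Mh$ on $[0,h]$.

Along any solution, the chain rule, (2.2) and Lemma 3.1(i) give, almost everywhere,
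$$\frac d{ds}\big[P\cdot X+\varepsilon\psi_n(Y)\big]\ge-H\big(X,Y,P,D\psi_n(Y)\big)\ge-\overline H(x,P)-\delta_n-\Lambda|P||X-x|.$$
Integrating over $[0,h]$ and letting $n\to\infty$ proves (5.1).

For (5.2), let $U(x',y')=P\cdot x'+\varepsilon w(y')$. Suppose that $\phi\in C^1$ and $U-\phi$ has a local minimum at $(x',y')$. At that point $D_x\phi=P$, and $\xi=D_y\phi/\varepsilon$ satisfies $|\xi|\le K|P|$. By Lemma 3.1(ii) and (2.2),
$$\min_{(p,q)\in\Phi(x',y')}\Big\{p\cdot D_x\phi+\frac q\varepsilon\cdot D_y\phi\Big\}=-H(x',y',P,\xi)\le-\overline H(x,P)+\Lambda|P||x'-x|.$$
Theorem 2.4, applied to (1.1) with this right-hand side as $c$, gives (5.2).

Both claims also hold for (4.1), with $Z$ in place of $X$. For (5.1), integrate $P\cdot\dot Z\ge-\overline H(Z,P)$ and use (1.5). For (5.2), apply Theorem 2.4 with $\Psi=F$, $U(x')=P\cdot x'$ and the same $c$.

**Step 2: Aiming.** We claim that for each solution of either (1.1) or (4.1) there is a solution of the other with
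$$\max_{[0,T]}|X-Z|\le C\varepsilon^{1/3}.\tag{5.3}$$
Write $X^1$ for the slow path of the given solution, and $X^2$ for that of the solution to be built. Suppose the latter is defined up to time $kh$, and put $P_k=X^2(kh)-X^1(kh)$. Continue it on $[kh,(k+1)h]$ by a solution satisfying (5.2) with $P=P_k$. On the same interval, apply (5.1) to $X^1$ with $P=P_k$. Subtracting and using (1.5), we obtain
$$P_k\cdot(P_{k+1}-P_k)\le\Lambda h|P_k|^2+2\eta|P_k|.$$
Now $|P_{k+1}-P_k|\le2Mh$, $4\eta|P_k|\le h|P_k|^2+4\eta^2/h$, and $\eta^2/h\le Ch^2$. Therefore
$$|P_{k+1}|^2\le\big(1+(2\Lambda+1)h\big)|P_k|^2+Ch^2.$$
Since $P_0=0$, it follows that $|P_k|^2\le Ch$ for $kh\le T$. Within one step, $|X^2-X^1|$ changes by at most $2Mh$. This proves (5.3).

**Step 3: Lower bound.** Let $t\in[0,T]$ and $\tau=T-t$. Given a solution $(X,Y)$ of (1.1), choose $Z$ as in (5.3). Then
$$\varphi(X(\tau),Y(\tau))\ge\underline\varphi(X(\tau))\ge\underline\varphi(Z(\tau))-C\varepsilon^{1/3}\ge v(t,x)-C\varepsilon^{1/3}.$$
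Hence $v^\varepsilon(t,x,y)\ge v(t,x)-C\varepsilon^{1/3}$.

**Step 4: Upper bound.** Given a solution $Z$ of (4.1), choose $(X,Y)$ as in (5.3). If $\varphi$ does not depend on $y$, then for every $t\in[0,T]$ we get at once
$$v^\varepsilon(t,x,y)\le\underline\varphi(Z(\tau))+C\varepsilon^{1/3}.\tag{5.4}$$

In general, assume $\tau\ge\sigma:=2\varepsilon/r_0$, and keep $(X,Y)$ only up to time $\tau-\sigma$. By periodicity, $\varphi(Z(\tau),\cdot)$ has a minimum point $y^*$ with $|y^*-Y(\tau-\sigma)|\le2$. The vector $q=\varepsilon(y^*-Y(\tau-\sigma))/\sigma$ satisfies $|q|\le r_0$. The multifunction $\Phi\cap(\mathbb R^d\times\{q\})$ is upper semicontinuous with convex compact values, and these are nonempty by (H2). So the trajectory can be continued with $\varepsilon\dot Y=q$.

For this continuation, $Y(\tau)=y^*$ and $|X(\tau)-Z(\tau)|\le C\varepsilon^{1/3}+2M\sigma$. Thus (5.4) holds again. Taking the infimum over $Z$ completes the proof. ∎

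## Appendix. The role of (H3)

The following examples are not used in the proofs. In each of them $d=1$ and $A$ is the closed unit disc. Each satisfies (H1) and (H2), has convex sets $f(x,y,A)$ and $g_i(x,y,A)$ as required in [12], and violates only one part of (H3).

**Example 1** ($f$ not periodic). Take $g_1=g_2=a$, $f=\arctan y_1$ and $P=1$. A solution of (1.3) satisfies $|Dw|=\lambda+\arctan y_1$ almost everywhere, so it cannot be periodic.

**Example 2** ($\varphi$ not periodic). Take $g_1=g_2=a$, $f=a_1$, $T=1$ and $\varphi=\min(|y|,1)-\min(|x|,1)$. By (1.4), $\overline H(P)=|P|$, so $v(0,0)=-1$. However, every trajectory from the origin satisfies $X=\varepsilon Y_1$. Hence $v^\varepsilon(0,0,0)\ge0$ for all $\varepsilon\le1$.

**Example 3** ($\Phi_i$ not convex). Here, as defined in [12], the dynamics on $\Gamma$ consist of the segments joining $\Phi_1$ to $\Phi_2$. Let $e=(1,-1)/\sqrt2$ and $b(y)=2-\cos\pi y_1-\cos\pi y_2$. Take $P=-1$ and
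$$g_1=a,\qquad g_2=a+(\tfrac12,0),\qquad f=(a\cdot e)^2+a_1\cos\pi y_1-b(y).$$
Let $\psi=\pi^{-1}\sin\pi y_1$. The quantity $p-q\cdot D\psi$ is at most $\frac12$ on $\Phi_2$, and equals $(a\cdot e)^2-b(y)$ on $\Phi_1$. On $\Phi$ it is therefore at most $1$, with equality only at $y\in2\mathbb Z^2$, for the two elements of $\Phi_1$ with $q=\pm e$. These point strictly into $\Omega_2$, so they are not essential. Thus $H^E(y,D\psi(y))<1$ for every $y$.

Suppose that $w$ is a periodic solution of (1.3). Testing at a minimum point of $w-\psi$ gives $\lambda<1$. At a point $y\in\Omega_1$ where $w$ is differentiable, averaging the subsolution inequalities for $a=e$ and $a=-e$ gives $\lambda\ge1-b(y)$. Letting $y\to0$ yields $\lambda\ge1$, a contradiction.
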